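# Anytime Consensus: The Cost of Unequal Rounds in Online Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Anytime Minibatch protects a network from stragglers by ending its consensus phase at a deadline. Nodes therefore complete different numbers of consensus rounds, and the resulting mixing matrix is not doubly stochastic. We ask what this costs when the deadline is too short for the network to mix. Suppose that in every epoch each node completes between $r_-\ge1$ and $r_+=\rho r_-$ rounds, in a pattern that may change arbitrarily between epochs. On any network with spectral gap $\gamma$, we show that unequal rounds add $O(\gamma^{-1}\log 2\rho)$ to the mixing time and shift the agreed value by $O\big((\rho-1)\sqrt{\log(2/\gamma)}\big)$. Both orders are attained. Accumulated over epochs, however, the variance of the gradient noise grows by a factor of at most $(1+\rho)^2/(4\rho)$, whatever the network. This constant is optimal. Consequently, one guaranteed round per epoch gives a regret bound whose leading term is independent of the topology. We also give an accelerated consensus phase that tolerates unequal rounds.

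## 1 Introduction

Fully distributed optimization methods synchronize their nodes by repeated local averaging. Their analyses usually rest on one invariant: a doubly stochastic matrix preserves the network average, so every gradient eventually receives the same weight.

A deadline breaks this invariant. In the Anytime Minibatch (AMB) method of Ferdinand et al. (2019), communication stops after a fixed time $T_c$. By then node $i$ has completed a number of rounds $r_i(t)$ that depends on the link delays. It has applied row $i$ of $P^{r_i(t)}$, where $P$ is the consensus matrix. Rows taken from different powers of $P$ need not form a doubly stochastic matrix. Ferdinand et al. avoid the issue by requiring order $\gamma^{-1}\log n$ rounds from every node in every epoch, where $\gamma$ is the spectral gap of $P$. All rows are then nearly uniform. On a ring of $n$ nodes, this means order $n^2\log n$ rounds before each deadline.

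We ask what happens when the deadline is short. *Can the extra rounds completed by the faster nodes do harm, and how much?* Our starting point is the rule that a node waits for its neighbors before each round. This rule makes every consensus phase a coordinate descent on a single energy, which does not depend on the delays.

We obtain sharp answers for three kinds of harm. Let $\rho$ be the ratio of the largest to the smallest number of rounds.

- Extra rounds can postpone agreement, by order $\gamma^{-1}\log\rho$ rounds and no more (Theorem 2).
- They can bias the agreed value. On a large ring where nodes complete $r$ or $r+1$ rounds, the worst bias has order $\min\{1,\sqrt{\log n}/r\}$ (Theorem 3).
- They cannot distort the weights much in many epochs at once. The loss in statistical efficiency is no worse than for a worst-case *fixed* weighting with ratio $\rho$ (Theorem 4). For $\rho=2$, the variance grows by at most $12.5\%$ on every network.

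We then derive a regret bound (Theorem 5) and an accelerated scheme (Theorem 6).

## 2 Related work

Distributed dual averaging is analyzed by Duchi et al. (2012), and its minibatch forms by Dekel et al. (2012) and Tsianos & Rabbat (2016). With doubly stochastic mixing, one round per step is known to give a leading term independent of the topology (Koloskova et al., 2020). Other protocols conserve the average under delays, through paired updates or by accounting for missing messages (Hadjicostis et al., 2016; Even et al., 2021). We study the consensus phase of AMB, which does neither.

General products of row stochastic matrices can take exponentially long to reach agreement (Olshevsky & Tsitsiklis, 2009). Polynomial bounds typically assume that the underlying weights stay comparable to a fixed distribution (Saloff-Coste & Zúñiga, 2009). Control over the speed of a random walk can destroy this property (Gurel-Gurevich et al., 2014), as it can for diffusions (Fabes & Kenig, 1981). Peres & Sousi (2015) show that bounded, *time-independent* changes of speed preserve the order of the mixing time. Frasca & Hendrickx (2013) and Elboim et al. (2024) bound the error of averaging under *random* update schedules. Our bounds hold for every time-varying schedule. Whether extra updates can delay mixing was asked for spin systems by Peres & Winkler (2013).

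Several of our tools have precedents. Energy decrease under partial updates is the classical argument for Gauss–Seidel iteration. Theorem 2 uses a maximal function in the spirit of Basu et al. (2017). Theorem 4 is a discrete relative of the duality estimate of Pierre & Schmitt (1997) for parabolic equations. Its constant is the Kantorovich constant, which bounds the inefficiency of a fixed misweighted mean (Tukey, 1948). Theorem 6 uses the link between Chebyshev iteration and over-relaxation due to Golub & Varga (1961). For accelerated gossip with equal rounds, see Scaman et al. (2017) and Berthier et al. (2020).

## 3 System model and algorithm

There are $n\ge2$ nodes on a connected undirected graph. The matrix $P$ is symmetric, stochastic and positive semidefinite, and $P_{ij}>0$ only if $i=j$ or $i,j$ are neighbors. Its spectral gap is $\gamma=1-\lambda_2(P)>0$. We call the graph together with $P$ a *network*.

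The nodes minimize $F(w)=\mathbb E f(w,X)$ over a compact convex set $W\subset\mathbb R^d$, using i.i.d. samples. Let $h$ be 1-strongly convex with $\min_W h=0$. Node $i$ starts from $z_i(1)=0$ and $w_i(1)=\arg\min_W h$. Each epoch has three phases.

**Compute Phase:** In time $T$, node $i$ processes a random number $b_i(t)$ of samples, with mean $\bar b$. It forms
$$g_i(t)=\frac1{\bar b}\sum_{s=1}^{b_i(t)}\nabla f\big(w_i(t),X_i(t,s)\big).$$

**Consensus Phase:** For time $T_c$, the nodes run consensus on the values $z_i(t)+g_i(t)$. Node $i$ completes $r_i(t)$ rounds. It can complete round $k$ only after its neighbors have completed round $k-1$, so
$$|r_i(t)-r_j(t)|\le1\quad\text{for all neighbors } i,j. \tag{1}$$
Conversely, every profile satisfying (1) can occur: deliver promptly the messages that node $i$ needs for its first $r_i(t)$ rounds, and delay the others. The phase applies the row stochastic matrix $M_t$ given by
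$$(M_tx)_i=(P^{r_i(t)}x)_i,\qquad z(t+1)=M_t\big(z(t)+g(t)\big).$$

**Update Phase:** Node $i$ sets $w_i(t+1)=\arg\min_{w\in W}\{z_i(t+1)\cdot w+\beta h(w)\}$.

We have changed the weighting of AMB in two ways. First, we normalize by the mean batch size, so that nodes need not know the total batch size. Second, AMB also multiplies $z_i(t)$ by $u_i=nb_i(t)/\sum_jb_j(t)$, and we omit this factor. It has no effect under exact averaging, but it is unstable with few rounds. Indeed, if $u$ is fixed and nonconstant and $P$ is positive definite, a Rayleigh quotient shows that $P^r\mathrm{diag}(u)$ has spectral radius at least $u^\top P^ru/n>1$.

## 4 Analysis

We first study the consensus phases for a fixed sample path of round counts. We then average over data and batch sizes to bound the regret.

### 4.1 Preliminaries

Fix integers $1\le r_-\le r_+$. A *schedule* is any array of integers $r_i(t)\in[r_-,r_+]$ satisfying (1). Put
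$$\rho=\frac{r_+}{r_-},\qquad \kappa=\frac{(1+\rho)^2}{4\rho}.$$
On $\mathbb R^n$ we use $\langle x,y\rangle=\frac1n\sum_ix_iy_i$ and its norm $\|\cdot\|$. Other $p$-norms are normalized likewise. Write
$$\bar x=\langle x,\mathbf 1\rangle,\qquad \operatorname{osc}(x)=\max_ix_i-\min_ix_i,\qquad A=I-P,\qquad \mathcal E(x)=\langle x,Ax\rangle.$$
We call $\mathcal E$ the *energy*. Let $t_{\rm mix}(\varepsilon)$ be the least $k$ for which every row of $P^k$ is within total variation distance $\varepsilon$ of uniform. The letters $c,c_1,c_2$ denote positive absolute constants.

**Lemma 1.** *Fix an epoch with round counts $r_i$ and matrix $M$. Let $v^k_i=(P^{\min(k,r_i)}x)_i$, so that $v^0=x$ and $v^{r_+}=Mx$. Then $v^{k+1}$ is obtained from $v^k$ by replacing $v^k_i$ with $(Pv^k)_i$ at the nodes with $r_i>k$. The increment $\Delta=v^{k+1}-v^k$ satisfies*
$$\mathcal E(v^k)-\mathcal E(v^{k+1})=\langle\Delta,(I+P)\Delta\rangle\ge\|\Delta\|^2. \tag{2}$$
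*Moreover, $\xi=Mx-P^{r_-}x$ satisfies*
$$\langle\xi,(I+P)\xi\rangle\le(r_+-r_-)\big(\mathcal E(P^{r_-}x)-\mathcal E(Mx)\big). \tag{3}$$

Lemma 1 is proved in App. A. We call each transition $v^k\to v^{k+1}$ a *step*. The first $r_-$ steps of an epoch are *full*: they update every node and multiply the energy by at most $(1-\gamma)^2$. The remaining steps never increase it.

### 4.2 Sample path analysis

Lemma 1 alone gives agreement after $O(\gamma^{-1}\log(n/\gamma))$ full steps. The next theorem removes the explicit dependence on $n$.

**Theorem 2 (time to agree).** *For $0<\varepsilon<1$, let*
$$H(\varepsilon)=\Big\lceil\frac{t_{\rm mix}(\varepsilon)}{r_-}\Big\rceil+\Big\lceil\frac{\ln(12\sqrt\rho/\varepsilon)}{\gamma r_-}\Big\rceil .$$

*(a) For every network, schedule and $\tau\ge H(\varepsilon)$, we have $\operatorname{osc}(M_\tau\cdots M_1x)\le3\varepsilon\operatorname{osc}(x)$.*

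*(b) For all $r_\pm$ with $\rho$ sufficiently large, there are a network, a schedule, $x\in\{0,1\}^n$ and $\tau$ such that $\operatorname{osc}(M_\tau\cdots M_1x)\ge0.9$ and*
$$r_-\tau\ \ge\ c\max\Big\{\frac{\log\rho}{\gamma},\ \frac{\log\rho}{\log\log\rho}\,t_{\rm mix}(1/6)\Big\}.$$

The proof is in App. C. Since $t_{\rm mix}(1/6)\ge c/\gamma$, a bounded ratio $\rho$ costs only a constant factor on every network. Part (b) shows that granting extra rounds, without taking any away, can slow agreement by an unbounded factor.

By Theorem 2, $M_\tau\cdots M_1x$ converges to a constant vector $x_\infty\mathbf 1$. We next compare $x_\infty$ with the true average.

**Theorem 3 (bias).** *(a) For every network, schedule and $x\in[0,1]^n$,*
$$|x_\infty-\bar x|\le8(\rho-1)\sqrt{1+\ln\lceil 1/(\gamma r_-)\rceil}.$$

*(b) Take the ring with $n=2^N$ nodes, $P_{ii}=1/2$ and $P_{i,i\pm1}=1/4$. Let $r_-=r$, $r_+=r+1$ and $n^2\ge256r$. Some schedule and some $x\in[0,1]^n$ give*
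$$x_\infty-\bar x\ge c\min\Big\{1,\frac{\sqrt{\log(n^2/r)}}{r}\Big\}.$$

The proof is in App. D. On the ring $\gamma\asymp n^{-2}$, and the bias never exceeds 1, so the two bounds match.

Dual averaging does not average one vector. It adds new gradients in every epoch. For a horizon $\tau$, define
$$\pi_t^\top=\tfrac1n\mathbf 1^\top M_\tau\cdots M_t .$$
Then $\pi_t(i)$ is the weight of $g_i(t)$ in the final network average. Independent inputs of unit variance give that average the variance $\sum_{t,i}\pi_t(i)^2$. Exact averaging would give $\tau/n$.

**Theorem 4 (variance).** *For every network, schedule and horizon,*
$$\sum_{t=1}^{\tau}\sum_{i=1}^n\pi_t(i)^2\le\kappa\,\frac{\tau}{n}. \tag{4}$$
*For every pair $r_-\le r_+$, the constant $\kappa$ cannot be reduced.*

Theorem 4 is proved in App. E. The bound involves neither the gap nor the mixing time, and it has no transient term. Its loss is of second order, since $\kappa-1=(\rho-1)^2/(4\rho)$. The schedules that approach it are constant in time, so changing the delays between epochs does not worsen the worst case.

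The sum over $t$ is essential. A bound of the form (4) for each single $t$ would limit the bias to $\sqrt{\kappa-1}$, which Theorem 3(b) rules out.

### 4.3 Expected regret analysis

Write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$. We assume the following.

- $F$ is convex and $K$-smooth on $\mathbb R^d$. It has a global minimizer $w^*\in W$ with $h(w^*)\le D^2/2$.
- On $W$, sample gradients are unbiased, have norm at most $L$, and have variance at most $\sigma^2$, where $\sigma>0$.
- Batch sizes are independent across epochs and independent of the data, with $\mathbb E b_i(t)^2\le\nu\bar b^2$. The schedule is independent of both.

Let $\bar m=n\bar b\tau$ be the expected number of samples processed. The expected regret on these samples is
$$\mathcal R(\tau)=\mathbb E\sum_{t\le\tau}\sum_i\sum_{s\le b_i(t)}\big[f(w_i(t),X_i(t,s))-F(w^*)\big].$$

**Theorem 5.** *Take $\beta=4K\nu+(\sigma/D)\sqrt{\kappa\tau/(n\bar b)}$. For every network and schedule,*
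$$\sqrt{\mathcal R(\tau)}\le\big(\sigma D\sqrt{\kappa\bar m}\big)^{1/2}+D\sqrt{K\nu}\Big(2\sqrt{n\bar b}+\frac{8n\bar bL\,H(1/6)}{\sigma}\Big).$$
*In particular, $\mathcal R(\tau)\le(1+o(1))\,\sigma D\sqrt{\kappa\bar m}$ as $\tau\to\infty$.*

The proof is in App. F. The leading term is the usual bound for centralized dual averaging, multiplied by $\sqrt\kappa$. The topology enters only through the lower-order terms.

## 5 Wall time analysis

Suppose that every message takes between $d_-$ and $d_+$ seconds. Each node then finishes round $k$ between times $kd_-$ and $kd_+$. We may therefore take $r_-=\lfloor T_c/d_+\rfloor$ and $r_+=\lfloor T_c/d_-\rfloor$. By Theorem 5, the regret per sample at wall time $S$ is at most
$$(1+o(1))\,\sigma D\sqrt{\frac{\kappa\,(T+T_c)}{n\bar b\,S}} .$$
This holds already for $T_c=d_+$. The round requirement of Ferdinand et al. (2019, Lemma 1) calls for $T_c$ of order at least $d_+\gamma^{-1}\log n$.

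A longer deadline can be put to better use with momentum. Starting each phase from $u^{-1}=u^0=x$, let the nodes compute
$$u^{k+1}=Pu^k+\frac{k}{k+2}\big(Pu^k-u^{k-1}\big), \tag{5}$$
and let node $i$ output $\frac12\big(u_i^{r_i(t)}+u_i^{r_i(t)-1}\big)$ at the deadline. Call the resulting matrix $\widetilde M_t$. The scheme needs no knowledge of $\gamma$ or $r_\pm$.

**Theorem 6.** *For every network and schedule,*
$$\mathcal E(\widetilde M_tx)\le\frac{\mathcal E(x)}{1+\gamma r_-(r_-+1)/4}.$$
*Moreover, (4) holds for the matrices $\widetilde M_t$ with $\rho^2$ in place of $\kappa$.*

The proof is in App. G. For $r_-\le\gamma^{-1/2}$, the progress per epoch improves from order $\gamma r_-$ to order $\gamma r_-^2$, however large $r_+$ is. By the extremal property of Chebyshev polynomials, no polynomial $p$ of degree $r_-$ with $p(1)=1$ achieves a better order uniformly on $[0,1-\gamma]$. Thus the optimal order for equal rounds survives the deadline.

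## 6 Conclusion

We determined the worst-case effect of unequal consensus rounds on the time to agree, on the agreed value, and on the accumulated variance. The first two effects can be large, while the third is bounded by a constant that depends only on $\rho$. We have not determined the best variance constant for the accelerated scheme. Measured in multiples of the mixing time, the worst slowdown is located only between the orders $\log\rho/\log\log\rho$ and $\log\rho$.

## A Proof of Lemma 1

Throughout the appendices, $r=r_-$ and $s=r_+-r_-$.

If $r_i>k$, then (1) gives $r_j\ge k$ whenever $P_{ij}>0$. For these $j$ we have $v^k_j=(P^kx)_j$, so $v_i^{k+1}=(Pv^k)_i$. The other coordinates do not change.

Thus each coordinate of $\Delta$ is either $0$ or $-(Av^k)_i$, and $\langle\Delta,Av^k\rangle=-\|\Delta\|^2$. Expanding the energy gives
$$\mathcal E(v^k)-\mathcal E(v^k+\Delta)=2\|\Delta\|^2-\langle\Delta,A\Delta\rangle=\langle\Delta,(I+P)\Delta\rangle .$$
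This proves (2), since $P\succeq0$. The vector $\xi$ is the sum of the last $s$ increments. Cauchy–Schwarz for the quadratic form of $I+P$ gives (3). ∎

## B Networks that realize a given Markov chain

Row $i$ of $M_\tau\cdots M_1$ is the law of a walk that starts at $i$ and passes through the epochs in reverse order. If it begins epoch $t$ at node $j$, it makes $r_j(t)$ moves according to $P$. In this appendix we count epochs in the order in which the walk meets them.

Consider a finite, irreducible, reversible continuous-time chain with rational rates $q(y,y')$ and stationary law $\varphi$. A *speed* is a function $a(y,\theta)\in\{1,\rho\}$ that is piecewise constant in the time $\theta$. The *driven chain* has rates $a(y,\theta)q(y,y')$.

**Lemma 7.** *For small rational $\eta>0$ there is a network with a group of nodes for each state $y$. The fraction of nodes in this group tends to $\varphi(y)$ as $\eta\to0$. For each speed there is a schedule with the following property. From a start in group $y$, the law of the walk's group after $\lfloor\theta/(\eta r)\rfloor$ epochs converges to the law at time $\theta>0$ of the driven chain started at $y$. From the remaining nodes, the limit is a mixture of these laws. Within each group the walk is uniformly distributed. The speed $a\equiv1$ corresponds to $r_i(t)\equiv r$.*

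*Proof.* Replace each edge $\{y,y'\}$ by a path of $r_+$ edges, each with conductance $r_+\varphi(y)q(y,y')$. Give each interior vertex a mass equal to four times this conductance. Give state $y$ the mass $\varphi(y)/\eta$. Let $P'$ move along an edge with probability equal to its conductance divided by the mass of the current vertex, and hold otherwise. For small $\eta$, the chain $P'$ is reversible and holds with probability at least $1/2$. Its spectrum is therefore nonnegative.

Replace each vertex $u$ by $n_u$ nodes, with $n_u$ proportional to its mass. Set $P_{ij}=P'(u,u')/n_{u'}$ for a copy $i$ of $u$ and a copy $j$ of $u'$. Then $P$ is symmetric and stochastic, with the same nonzero eigenvalues as $P'$. Its support defines the graph. The claims about group sizes and uniformity follow.

In the walk's $k$th epoch, give the copies of $y$ exactly $r\,a(y,k\eta r)$ rounds. Interpolate along each path in integer increments of size at most one. This satisfies (1).

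The walk is a trajectory of $P'$ read at a variable pace. From $y$, each move enters the path toward $y'$ with probability $\eta r_+q(y,y')$, and the walk then crosses that path with probability $1/r_+$. The law of the successive path excursions, including their lengths, does not depend on $\eta$. The geometric holding times at the states, multiplied by $\eta$, converge to exponential times. Couple the trajectories so that this convergence is almost sure.

A holding time at $y$ is consumed at $r\,a(y,\cdot)$ moves per epoch, except in its first and last epochs. These exceptional epochs and the excursions occupy vanishing rescaled time. Hence the rescaled crossing times converge to the jump times of the driven chain. A fixed $\theta$ is almost surely not the limiting time of an excursion, which gives the convergence in law. From an interior vertex, the walk first reaches an end of its path in vanishing rescaled time. ∎

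## C Proof of Theorem 2

### C.1 Upper bound

We may assume $x\in[0,1]^n$. Every step keeps the vector in $[0,1]^n$.

*The energy becomes small.* For $v\in[0,1]^n$,
$$\mathcal E(v)=\langle v-\tfrac12\mathbf 1,Av\rangle\le\tfrac12\|Av\|.$$
By (2), a full step lowers $\mathcal E$ by at least $4\mathcal E^2$, and so raises $1/\mathcal E$ by at least 4. After $\lceil1/\gamma\rceil\le2/\gamma$ full steps the energy is at most $\gamma/4$. Each further full step multiplies it by at most $e^{-2\gamma}$. After $\lceil\ln(12\sqrt\rho/\varepsilon)/(\gamma r)\rceil$ epochs, the energy is therefore
$$\mathcal E_0\le\frac\gamma4\cdot\frac{e^4\varepsilon^2}{144\rho}\le\frac{\gamma\varepsilon^2}{9\rho}.$$

*The remaining movement is small.* Let $v^0,v^1,\dots$ be the vectors from that moment on, listed step by step. At least $j/\rho$ of the first $j$ steps are full. Divide the steps into blocks of length $\lceil\rho/\gamma\rceil\le2\rho/\gamma$. Block $l\ge0$ starts with energy at most $\mathcal E_0e^{-2l}$. By (2) and Cauchy–Schwarz within each block,
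$$\sum_j\|v^{j+1}-v^j\|\le\sqrt{2\rho\mathcal E_0/\gamma}\,\sum_{l\ge0}e^{-l}\le\varepsilon .$$
Put $U_i=\max_jv^j_i$ and $V_i=\min_jv^j_i$. It follows that $\bar U-\bar V\le\varepsilon$.

*Every node agrees.* We claim that each vector occurring after $k$ of these full steps lies between $P^kV$ and $P^kU$. This is clear for $k=0$. After $k+1$ full steps, each coordinate $i$ was last set to $(Pv)_i$ for a vector $v$ that occurred after $k$ full steps. Since $P$ is nonnegative, the claim follows by induction.

For $k=t_{\rm mix}(\varepsilon)$, all coordinates thus lie in $[\bar V-\varepsilon,\bar U+\varepsilon]$. This interval has length at most $3\varepsilon$. ∎

### C.2 Lower bound

We keep two walkers apart by moving them alternately into fresh traps.

*The chain.* Let $\ell$ be even and $J=2^{\ell/2}$. Choose the largest such $\ell$ with $J^{4J+4}\le\rho$. Then $J\ell\asymp\log\rho$ and $\ell\asymp\log\log\rho$.

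The state space is a center with $J$ legs, each a path of length $\ell$. On a leg, the chain moves inward at rate 2 and, except at the tip, outward at rate 1. From the center it enters leg $j$ at rate $q_j=J^{4j}/\sum_{i\le J}J^{4i}$. A chain on a tree is reversible.

*Mixing at unit speed.* Drive two copies with the same inward and outward clocks. When the deeper copy reaches the center, both are there. Until then, $e^{\theta/6}2^{\text{depth}/2}$ is a supermartingale, because $2\sqrt2-3<-1/6$. At time $6\ell$, any two laws are therefore within total variation distance $2^{\ell/2}e^{-\ell}<e^{-\ell/2}$.

For small $\eta$, Lemma 7 gives the same bound $e^{-\ell/2}$ for the rows of $P^k$, for some $k\le6\ell/\eta$. Applying it to the oscillation of an eigenvector gives $(1-\gamma)^k\le e^{-\ell/2}$. Hence
$$t_{\rm mix}(1/6)\le6\ell/\eta,\qquad 1/\gamma\le13/\eta . \tag{6}$$

*The speed.* Start the walkers at the tips of legs 1 and 2. For $j=3,\dots,J$, run two periods:

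- *Transfer $j$* lasts $J^{-2}$. The speed is 1 on leg $j-1$ and at the tip of leg $j$. It is $\rho$ elsewhere, including at the center.
- *Rest $j$* lasts $\ell/32$. The speed is 1 everywhere.

Suppose a walker is in leg $j-2$ when transfer $j$ starts. We bound the three ways in which it can fail to end the transfer at the tip of leg $j$.

First, an excursion from the center reaches that tip with probability $q_j/(2^\ell-1)\ge q_jJ^{-2}$. So the walker enters leg $j-1$ first with probability at most $J^2q_{j-1}/q_j=J^{-2}$.

Second, at unit speed the depth has drift at most $-1$ away from the center. The center is thus reached in mean time at most $\ell$, and each excursion, with its holding time, has mean length at most 2. By Wald's identity, the mean time to reach the tip is at most $\ell+2J^2/q_j\le J^{4J}$. The transfer provides $\rho J^{-2}\ge J^{4J+2}$ units of unit-speed time. The walker runs out of time with probability at most $J^{-2}$.

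Third, after arriving it leaves the tip before the transfer ends with probability at most $2J^{-2}$.

Leg $j$ then has speed 1 until transfer $j+2$ starts or the schedule ends. This lasts at most $\ell/12$. To leave the leg, the walker needs $\ell$ inward jumps from a Poisson number with mean at most $\ell/6$. This has probability at most $(e/6)^\ell\le J^{-2}$. The same bound covers the initial stay in leg 2.

With probability at least $1-5/J$, the walkers therefore end in legs $J-1$ and $J$ respectively. The total time is at least $(J-2)\ell/32$. Apply Lemma 7, and let $x$ be the indicator of the groups in leg $J$. For large $J$ and small $\eta$, the oscillation is at least $0.9$ after $\tau$ epochs, where $r\tau\ge cJ\ell/\eta$. Comparing with (6) proves (b). ∎

## D Proof of Theorem 3

### D.1 Upper bound

Let $x(1)=x$ and $x(t+1)=M_tx(t)$. Fix $\tau$, and put
$$\xi_t=x(t+1)-P^rx(t),\qquad B=\sum_{t\le\tau}\|\xi_t\|,\qquad \tau_0=\min\{\tau,\lceil1/(\gamma r)\rceil\},\qquad \Lambda=1+\ln\tau_0 .$$
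The average moves by at most $B$ in $\tau$ epochs. The bias never exceeds 1, so it suffices to prove
$$B\le8(\rho-1)\sqrt\Lambda\quad\text{whenever the right side is at most }1. \tag{7}$$

Set $a_t=r\|AP^rx(t)\|$ and $e_t=r\,\mathcal E(x(t))$. Coordinatewise, $|\xi_t|\le\sum_{k=r}^{r_+-1}|AP^kx(t)|$. The norms $\|AP^kx(t)\|$ are nonincreasing in $k$. This and (2) give
$$\|\xi_t\|\le(\rho-1)a_t,\qquad a_t^2\le r\sum_{k<r}\|AP^kx(t)\|^2\le e_t-e_{t+1}.$$
For $\lambda\in[0,1]$ we have $r(1-\lambda)\lambda^r\le1$ and $r(1-\lambda)\lambda^{2r}\le1-\lambda^{2r}$. The first inequality gives $a_1\le1$. The second gives
$$e_{t+1}\le\|x(t)\|^2-\|P^rx(t)\|^2\le\|x(t)\|^2-\|x(t+1)\|^2+2\|\xi_t\|.$$
Summing by parts,
$$\sum_{t=2}^\tau(t-1)a_t^2\le\sum_{t=2}^{\tau+1}e_t\le1+2B .$$
By Cauchy–Schwarz, $\sum_{t=2}^{\tau_0}a_t\le\sqrt{\Lambda(1+2B)}$.

If $\tau>\tau_0$, then $\tau_0e_{\tau_0+1}\le1+2B$, and $e_t$ shrinks by a factor of at least $e^2$ every $\tau_0$ epochs. Cauchy–Schwarz on blocks of $\tau_0$ epochs gives $\sum_{\tau_0<t\le\tau}a_t\le2\sqrt{1+2B}$.

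Altogether $B\le u\sqrt{1+2B}$, where $u=4(\rho-1)\sqrt\Lambda$. For $u\le1/2$ this implies $B\le u(u+\sqrt{1+u^2})\le2u$, which is (7). ∎

### D.2 Lower bound

Choose $j_0$ with $16r\le4^{j_0}<64r$, and let $1\le k\le N-j_0$. For $m\le k$, put $\phi_m(i)=\cos(2\pi i/2^{j_0+m})$. These vectors are orthogonal, have mean zero, and have squared norm $1/2$. They satisfy $A\phi_m=\ell_m\phi_m$ with $\ell_m=\sin^2(\pi/2^{j_0+m})$, so
$$\tfrac1{16}4^{-m}\le r\ell_m\le\tfrac58\,4^{-m}.$$
Let $I_m=\{t:4^{m-1}\le t<4^m\}$ and $\tau=4^k-1$. Define
$$\alpha_m=\sum_{t\in I_m}r\ell_m(1-\ell_m)^{rt},\qquad \psi=\sum_{m\le k}\alpha_m\phi_m,\qquad x=\mathbf 1\{\psi>0\}.$$
Since $(1-\ell_m)^{rt}\ge3/8$ on $I_m$, we have $1/64\le\alpha_m\le1$.

A signed sum of four numbers $2^{-j_0-m}$ is an integer only if it is zero. In that case the largest index occurs at least twice, and any three terms determine the fourth. Hence $\|\psi\|_4^4\le6k^2$. By Hölder's inequality,
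$$\langle x,\psi\rangle=\tfrac12\|\psi\|_1\ge\frac{\|\psi\|^3}{2\|\psi\|_4^2}\ge c_1\sqrt k ,$$
where we may take $c_1\le1$.

In epoch $t\le\tau$, let $v(t)=P^rx(t)$, and give node $i$ the extra round exactly when $(Av(t))_i<0$. Condition (1) holds automatically. Give no extra rounds after epoch $\tau$. Since $Av(t)$ has mean zero, for $t\in I_m$ we have
$$\bar\xi_t=\tfrac12\|Av(t)\|_1\ge\tfrac12\ell_m\langle v(t),\phi_m\rangle .$$
Substitute $v(t)=P^{rt}x+\sum_{t'<t}P^{r(t-t')}\xi_{t'}$, multiply by $2r$, and sum over $t$. The vector $x$ is paired with $\psi$. Each $\xi_{t'}$ is paired with a combination of the $\phi_m$ whose coefficients lie in $[0,1]$. Therefore
$$2r(x_\infty-\bar x)\ge(c_1-B)\sqrt k .$$

By (7), $B\le14\sqrt k/r\le c_1/2$ when $k\le c_2r^2$. Take $k=\min\{N-j_0,\lfloor c_2r^2\rfloor\}$. Since $N-j_0\asymp\log(n^2/r)$, this proves (b) when $c_2r^2\ge1$.

Otherwise $r$ is bounded by an absolute constant. A single such epoch with $x=(\mathbf 1+\phi_1)/2$ then gives bias at least $\ell_1(1-\ell_1)^r/8\ge c$. ∎

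## E Proof of Theorem 4

If $s=0$, then $M_t=P^r$ and (4) is an equality. Assume $s\ge1$, and put
$$\vartheta=\kappa-1=\frac{s^2}{4r(r+s)}.$$
For arbitrary inputs $g(1),\dots,g(\tau)\in\mathbb R^n$, define
$$x(1)=0,\qquad y(t)=x(t)+g(t),\qquad x(t+1)=M_ty(t),\qquad \delta_t=\bar x(t+1)-\bar y(t).$$
We will show that
$$\sum_t\delta_t^2\le\vartheta\sum_t\|g(t)\|^2 . \tag{8}$$

*From (8) to (4).* Take $g(t)=n\pi_t-\mathbf 1$, which has mean zero, and let $\Sigma=\sum_t\|g(t)\|^2$. Then
$$\Sigma=\sum_t\langle n\pi_t,g(t)\rangle=\bar x(\tau+1)=\sum_t\delta_t\le\sqrt{\tau\vartheta\Sigma}.$$
So $\Sigma\le\vartheta\tau$. Since $n\sum_i\pi_t(i)^2=1+\|g(t)\|^2$, this is (4).

*Proof of (8).* Continue past epoch $\tau$ with $g(t)=0$ and $M_t=P^r$. Expand all vectors in an orthonormal eigenbasis of $P$ that contains $\mathbf 1$. Consider a nonconstant eigenvector with eigenvalue $\lambda\in[0,1)$. Let $x_t,y_t$ be the coefficients of $x(t),y(t)$ along it. They are square summable. Put $\alpha=(1-\lambda)/2$ and $\mu=\lambda^r$.

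Inequality (3), divided by two, says that $\delta_t^2$ is at most the sum over the nonconstant eigenvectors of
$$q_t=s\alpha\,(\mu^2y_t^2-x_{t+1}^2)-(1-\alpha)(\mu y_t-x_{t+1})^2 .$$
It therefore suffices to prove $\sum_t[\vartheta(y_t-x_t)^2-q_t]\ge0$ for each of them.

Let $Y^2=\sum_ty_t^2$ and $Z^2=\sum_tx_t^2=\sum_tx_{t+1}^2$. Expand the sum and apply Cauchy–Schwarz to its two cross terms. This bounds it below by $a_1Y^2-2a_2YZ+a_3Z^2$, where
$$a_1=\vartheta+\mu^2(1-\alpha-s\alpha),\qquad a_2=\vartheta+(1-\alpha)\mu,\qquad a_3=\vartheta+1-\alpha+s\alpha>0 .$$
Direct calculation gives
$$a_1a_3-a_2^2=\vartheta\big[(1-\alpha+s\alpha)(1-\mu)^2+2s\alpha\mu(1-\mu)\big]-s^2\alpha^2\mu^2 .$$
Now $1-\alpha+s\alpha\ge1$. Also, because $0\le\lambda<1$,
$$1-\mu=(1-\lambda)\sum_{k<r}\lambda^k\ge2r\alpha\mu .$$
The bracket is thus at least $4r(r+s)\alpha^2\mu^2$. By the choice of $\vartheta$, we get $a_1a_3\ge a_2^2$. The quadratic form is nonnegative, which proves (8).

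*Sharpness.* Take a two-state chain with stationary law $\varphi=(r_-,r_+)/(r_-+r_+)$ and constant speeds $(1,\rho)$. The driven chain converges to the law $(1/2,1/2)$.

In the network of Lemma 7, $\pi_t$ is the law of the walk from a uniform start. By Cauchy–Schwarz, a group containing a fraction $u$ of the nodes contributes at least $\pi_t(\text{group})^2/u$ to $n\sum_i\pi_t(i)^2$. Take $\tau=\lfloor\theta/(\eta r)\rfloor$. Let $\eta\to0$, using Fatou's lemma, and then let $\theta\to\infty$. The lower limit of $\frac n\tau\sum_{t,i}\pi_t(i)^2$ is at least
$$\frac1{4\varphi(1)}+\frac1{4\varphi(2)}=\kappa .\qquad∎$$

## F Proof of Theorem 5

Condition on the schedule. Define
$$\hat z(t)=\sum_i\pi_t(i)z_i(t),\qquad \hat g(t)=\sum_i\pi_t(i)g_i(t),$$
and let $\hat w(t)$ be the primal point obtained from $\hat z(t)$. Since $\pi_t^\top=\pi_{t+1}^\top M_t$, we have $\hat z(t+1)=\hat z(t)+\hat g(t)$.

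We use two standard facts about dual averaging (Nesterov, 2009). The map from dual to primal points is $1/\beta$-Lipschitz, and
$$\sum_{t\le\tau}\hat g(t)\cdot(\hat w(t)-w^*)\le\beta h(w^*)+\frac1{2\beta}\sum_{t\le\tau}|\hat g(t)|^2. \tag{9}$$

*Disagreement.* Let $H=H(1/6)$. By Theorem 2, for any two rows of $M_{t-1}\cdots M_{t'}$, the absolute differences of their entries sum to at most $2\cdot2^{-\lfloor(t-t')/H\rfloor}$. These bounds sum over $t'<t$ to at most $4H$. The vector $\pi_{t'}^\top$ is a mixture of those rows, and $\mathbb E|g_j(t')|^2\le\nu L^2$. Minkowski's inequality therefore gives
$$\mathbb E|w_i(t)-\hat w(t)|^2\le\epsilon^2:=16\nu L^2H^2/\beta^2 .$$

*The averaged iterate.* Put $\Gamma(w)=F(w)-F(w^*)$. Smoothness gives $|\nabla F|^2\le2K\Gamma$. Convexity and smoothness give
$$\nabla F(w_i)\cdot(\hat w-w^*)\ge\Gamma(\hat w)-\tfrac K2|w_i-\hat w|^2 .$$
Condition on the past and on the batch sizes, separate the sampling noise, and apply Jensen's inequality to the conditional mean. This gives
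$$\mathbb E|\hat g(t)|^2\le\frac{\sigma^2}{\bar b}\sum_i\pi_t(i)^2+\nu\sum_i\pi_t(i)\,\mathbb E|\nabla F(w_i(t))|^2 .$$
The last term is at most $\nu\big(4K\,\mathbb E\Gamma(\hat w(t))+2K^2\epsilon^2\big)$.

Let $\Sigma=\sum_t\mathbb E\Gamma(\hat w(t))$ and $\beta_0=\beta-4K\nu$. Take expectations in (9) and apply Theorem 4:
$$\Big(1-\frac{2K\nu}\beta\Big)\Sigma\le\frac{D^2}{2\beta}(\beta^2+\beta_0^2)+\frac34\tau K\epsilon^2 .$$
Since $\beta^2+\beta_0^2\le\beta(\beta+\beta_0)=2\beta(\beta-2K\nu)$, we obtain $\Sigma\le D^2\beta+\frac32\tau K\epsilon^2$.

*The individual iterates.* Smoothness and $|\nabla F|^2\le2K\Gamma$ imply
$$\sqrt{\Gamma(w_i)}\le\sqrt{\Gamma(\hat w)}+\sqrt{K/2}\,|w_i-\hat w| .$$
By independence, $\mathcal R(\tau)=\bar b\sum_{t,i}\mathbb E\Gamma(w_i(t))$. Minkowski's inequality yields
$$\sqrt{\mathcal R(\tau)}\le\sqrt{n\bar b\Sigma}+\sqrt{n\bar b\tau K\epsilon^2/2}\le\sqrt{n\bar bD^2\beta_0}+2D\sqrt{n\bar bK\nu}+2\sqrt{n\bar b\tau K\epsilon^2}.$$
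Finally, $n\bar bD^2\beta_0=\sigma D\sqrt{\kappa\bar m}$ and $\tau\epsilon^2\le16\nu L^2H^2D^2n\bar b/\sigma^2$. ∎

## G Proof of Theorem 6

*An energy for two iterates.* Let each node store its latest even iterate in a register $y_i$ and its latest odd iterate in $y'_i$. Define
$$\mathcal H(y,y')=\tfrac12\|y\|^2+\tfrac12\|y'\|^2-\langle y,Py'\rangle .$$
With $v=(y-y')/2$, this equals $\mathcal E\big(\frac{y+y'}2\big)+\langle v,(I+P)v\rangle$. So $\mathcal H$ bounds the energy of the output.

Perform the updates in order of their round index. When node $i$ computes $u_i^{k+1}$, condition (1) ensures that the registers of the opposite parity at $i$ and its neighbors hold $u^k$. Suppose that $y$ is being updated; the other case is symmetric. As a function of $y$, $\mathcal H$ equals $\frac12\|y-Py'\|^2$ plus a constant. Update (5) multiplies $(y-Py')_i$ by $-k/(k+2)$ at each active node. If $\Delta_k$ is the resulting change in the register, then $\mathcal H$ decreases by exactly
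$$\frac{\|\Delta_k\|^2}{2(k+1)}. \tag{10}$$
Hence $\mathcal E(\widetilde M_tx)\le\mathcal H(u^r,u^{r-1})$.

*The full rounds.* The constant eigenvector contributes nothing to $\mathcal H(u^r,u^{r-1})$. Take a unit eigenvector with eigenvalue $\cos\phi=1-\ell$, where $\ell\ge\gamma$. For this input, (5) gives the coefficient $\sin((k+1)\phi)/((k+1)\sin\phi)$ after $k$ rounds. Let $\mathcal H_r$ be the corresponding value of $\mathcal H(u^r,u^{r-1})$. Recall the Fejér kernel
$$\mathcal F_r=\frac{\sin^2r\phi}{r\sin^2\phi}=1+2\sum_{j=1}^r\Big(1-\frac jr\Big)\cos2j\phi .$$
The identity $\sin^2(r+1)\phi+\sin^2r\phi-2\cos\phi\,\sin r\phi\,\sin(r+1)\phi=\sin^2\phi$ gives
$$\mathcal H_r=\frac{1+\mathcal F_r-\mathcal F_{r+1}}{2r(r+1)}=\frac{2}{r^2(r+1)^2}\sum_{j=1}^rj\sin^2j\phi .$$
Put $\zeta=\sin^2(j\phi/2)$, so that $\zeta\le j^2\sin^2(\phi/2)=j^2\ell/2$. Then
$$\sin^2j\phi=4\zeta(1-\zeta)\le\frac{4\zeta}{1+\zeta}\le\frac{2\ell j^2}{1+\ell j^2/2}.$$
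Thus $\mathcal H_r/\ell$ is at most the average of $j^{-2}/(j^{-2}+\ell/2)$ over $j\le r$, with weights proportional to $j^3$. This expression is concave in $j^{-2}$, whose average is $2/(r(r+1))$. Jensen's inequality gives
$$\mathcal H_r\le\frac{\ell}{1+\ell N_-/4},\qquad\text{where } N_\pm=r_\pm(r_\pm+1). \tag{11}$$
Summing over the eigenvectors proves the contraction bound.

*The variance.* Define $x(t)$, $g(t)$ and $\delta_t$ as in App. E, with $\widetilde M_t$ in place of $M_t$. For real numbers $x$ and $g$,
$$\frac{\ell(x+g)^2}{1+\ell N_-/4}\le\ell x^2+\frac{4g^2}{N_-}.$$
By (11), after the full rounds of epoch $t$ we therefore have $\mathcal H\le\mathcal E(x(t))+4\|g(t)\|^2/N_-$.

The full rounds preserve the means of both registers, so $|\delta_t|\le\frac12\sum_{k=r}^{r_+-1}\|\Delta_k\|$. By (10) and Cauchy–Schwarz,
$$\delta_t^2\le\frac{N_+-N_-}{4}\Big(\mathcal E(x(t))-\mathcal E(x(t+1))+\frac{4\|g(t)\|^2}{N_-}\Big).$$
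Summing over $t$ gives (8) with $N_+/N_--1\le\rho^2-1$ in place of $\vartheta$. The passage from (8) to (4) used only linearity and $M_t\mathbf 1=\mathbf 1$. Both hold for $\widetilde M_t$. ∎
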